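# OPTIMAL COST OF GRADIENT-FREE MONTE CARLO FOR WELL-CONDITIONED LOG-CONCAVE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the log-concave densities on $\mathbb R^d$ with a known mode and condition number at most a fixed $\kappa>1$, accessible through exact evaluations. We prove that estimating the mean of one coordinate to within $\varepsilon$ takes $\Theta(d\log d+d/\varepsilon^2)$ evaluations in the worst case, for $d^{-A}\le\varepsilon\le1$. If $m\ge1$ exact samples are supplied along with $n$ evaluations, and $m+n\le d^A$, the best possible error is of order $(m+n/d)^{-1/2}$. The constants depend on $\kappa$ and $A$. The lower bounds hold for all adaptive randomized algorithms. They are matched by averaging the samples or a random walk Metropolis chain.

## 1. Introduction

Trotter and Tukey summed up their view of simulation in a slogan [TT56]:

> "the only good Monte Carlos are dead Monte Carlos."

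The random walk Metropolis algorithm (RWM) looks like a good candidate for replacement. It rejects most of its proposals and forgets every evaluation of the target almost at once. Its diffusion limit [RGG97] shows that it needs of order $d$ steps to produce the equivalent of one independent sample in dimension $d$. Optimal scaling theory explains how to tune such an algorithm. It does not say whether a different proposal, or a method that is not a Markov chain at all, could make much better use of the same evaluations.

We answer this question for targets $\pi_U\propto e^{-U}$ whose potential belongs to the class

$$\mathcal U_\kappa=\big\{U\in C^2(\mathbb R^d):\ \nabla U(0)=0,\quad \kappa^{-1/2}I\preceq\nabla^2U\preceq\kappa^{1/2}I\big\},$$

where $\kappa>1$ is fixed. The task is to estimate the mean of the first coordinate. Two lower bounds are proved, both in the worst case over $\mathcal U_\kappa$:

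- **one sample costs $d$ evaluations.** For budgets polynomial in $d$, an algorithm with $n$ evaluations and $m$ exact samples has an error of order at least $(1+m+n/d)^{-1/2}$.
- **the burn-in costs $d\log d$ evaluations, even for one coordinate.** Fix $0<\delta<1/2$. Without exact samples, the error exceeds $d^{1/2-\delta}$ until $c(\kappa,\delta)\,d\log d$ evaluations have been made.

It follows that running RWM, discarding a burn-in and averaging is minimax optimal up to a constant, at every accuracy between $d^{-A}$ and $1$. We do not determine that constant or its dependence on $\kappa$.

**1.1. Notations.** We write $\mu(\varphi)=\int\varphi\,d\mu$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive constants that depend only on the parameters declared fixed. The dimension $d$ is always large, and $o(1)$ refers to $d\to\infty$.

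## 2. Random walk Metropolis, a brief review

For a fixed $\ell>0$, one step of the chain $\{x(j)\}_{j\ge0}$ goes as follows:

1. from the current position $x$, draw $y\sim\mathrm N(x,\ell^2I/d)$;
2. evaluate $U(y)$;
3. move to $y$ with probability $1\wedge e^{U(x)-U(y)}$, and remain at $x$ otherwise.

We use two results of Andrieu, Lee, Power and Wang [ALPW24, Theorems 1 and 49, Remarks 50–51], both uniform over $\mathcal U_\kappa$.

First, the $L^2$ spectral gap of the chain is at least $c/d$. Since $\operatorname{Var}_{\pi_U}(x_1)\le\sqrt\kappa$, the stationary chain satisfies

$$\operatorname{Var}\Big(\frac1N\sum_{j=1}^Nx_1(j)\Big)\lesssim\frac dN. \tag{2.1}$$

Second, if $x(0)\sim\mathrm N(0,\kappa^{-1/2}I)$, then

$$\big\|\operatorname{Law}(x(j))-\pi_U\big\|_{\rm TV}\le\tfrac1{20}\qquad\text{for } j\ge Cd\log d. \tag{2.2}$$

## 3. Optimal algorithms

**3.1. Optimality criterion.** Jumping distances and autocorrelation times only make sense for Markov chains, so we compare algorithms by their estimation error.

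An **$(m,n)$-algorithm** receives $m$ independent samples from $\pi_U$ and an independent random seed. It evaluates $U$ exactly at $n$ points and returns a real number $\widehat I$. Each point, and the output, is an arbitrary measurable function of everything seen before. The algorithm has **accuracy $\varepsilon$** on a class of potentials if, for every $U$ in that class,

$$\mathbb P\big(|\widehat I-\pi_U(x_1)|\le\varepsilon\big)\ge\tfrac34.$$

This covers adaptive and non-reversible chains, importance sampling, tempering, learned surrogates, control variates and quasi-Monte Carlo. The case $m=1$ is the stationary start assumed in most scaling limits.

**3.2. High dimensional asymptotics: known lower bounds.** The diffusion limits of [RGG97, RR98, PST12] give the cost of particular chains: order $d$ for RWM and order $d^{1/3}$ for Langevin proposals. Bounds that hold for all algorithms belong to query complexity. Mathé and Novak [MN07] studied integration against unnormalized densities from this point of view. Lower bounds for volumes and normalizing constants are proved in [RV08, GLL20].

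For sampling with gradient queries, Chewi et al. [CdDL+23] proved a logarithmic lower bound in the dimension, using Gaussian targets. Zhou and Suzuki extended the Gaussian bound [ZS26a] and obtained a superpolylogarithmic one for general well-conditioned targets [ZS26b]. On the other hand, $d^{o(1)}$ gradients suffice when $\kappa=2$ [Ope26], so the Langevin exponent $1/3$ is not a barrier for general algorithms. Lower bounds for convex optimization from exact function values appear in [ZZQL26, DDL+26].

To our knowledge, neither a bound of order $d/\varepsilon^2$ nor one of order $d\log d$ has been published for estimating a one-dimensional mean from exact evaluations.

**3.3. One coordinate against the whole target.** Our starting point is a discussion of Thiéry [Thi, Section 3.3]. He argues that the first coordinate of RWM relaxes in order $d$ steps, while the whole vector needs order $d\log d$. He suggests that the shorter scale is the relevant one for low dimensional statistics.

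Our results locate the boundary of this principle. From a stationary start it is correct, and no gradient-free method improves on its order. From a cold start it fails once the coordinates interact, however close $\kappa$ is to $1$: every gradient-free method then pays the factor $\log d$ on some target, even for the first coordinate.

## 4. Lower bounds for gradient-free algorithms

Both lower bounds use a random potential for which an evaluation is one linear measurement of a Gaussian vector. Several ingredients come from earlier work:

- Evaluations of a random quadratic form are treated as linear measurements in [DDL+26], and Gaussian conditioning under adaptive queries is used in [SER18].
- The first construction is a high temperature $p$-spin model. It uses the concentration of the partition function (compare [BKL02]) and quiet planting [KZ09].
- In the second construction the logarithm is the degree of a polynomial, as in [CdDL+23]. Hiding a term in a region that the queries do not reach is a classical device in optimization [NY83, WS17].

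The Poincaré and concentration inequalities that we use can be found in [BGL14].

### 4.1. Preliminaries

For $r>0$, the map

$$w(x)=\frac{x}{\sqrt{r^2+|x|^2}}$$

is odd and takes values in the unit ball. Differentiation gives $\|Dw\|\le1/r$ and $\|D^2w\|\le6/r^2$. Hence, if $|\nabla F|\le L$ and $\|\nabla^2F\|\le L$ on the unit ball, then

$$\|\nabla^2(F\circ w)\|\le7L/r^2. \tag{4.1}$$

Let $g$ be a random vector in a Euclidean space of dimension at least $n$. Consider a procedure with an independent seed $\omega$ that observes $y_t=\langle M_t,g\rangle$ for $t=1,\dots,n$. Here $M_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(\omega,y_1,\dots,y_{t-1})$. We call $(\omega,y_1,\dots,y_n)$ the transcript and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

We may assume that the $M_t$ are orthonormal. Indeed, the original answers can still be recovered if we apply Gram–Schmidt and replace each redundant measurement by one in a new direction. When $g$ is standard Gaussian, induction on $t$ gives two facts:

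- $y_t$ is a standard Gaussian variable independent of $\mathcal F_{t-1}$;
- given $\mathcal F_t$, the vector $g-\sum_{s\le t}y_sM_s$ is standard Gaussian on $\{M_1,\dots,M_t\}^\perp$.

**Lemma 4.1.** *Let $D$ be symmetric with $\|D\|\le\rho\le1/2$. The laws of the transcript under $g\sim\mathrm N(\mu,I)$ and under $g\sim\mathrm N(\mu',I+D)$ are at total variation distance at most $\rho\sqrt n+|\mu-\mu'|$.*

*Proof.* Subtracting $\langle M_t,\mu\rangle$ from the answers reduces to $\mu=0$. The distance between $\mathrm N(\mu',I+D)$ and $\mathrm N(0,I+D)$ is at most $|\mu'|$, so it remains to treat $\mu'=0$.

Take expectations under $\mathrm N(0,I)$, and let $\Delta$ be the $n\times n$ matrix with entries $\langle M_s,DM_t\rangle$. Then $\|\Delta\|\le\rho$. Integrating the likelihood ratio of $g$ over the unobserved directions shows that the likelihood ratio of the transcript is

$$\det(I+\Delta)^{-1/2}\exp\Big(\tfrac12|y|^2-\tfrac12\langle y,(I+\Delta)^{-1}y\rangle\Big).$$

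We have $\log\det(I+\Delta)\le\operatorname{tr}\Delta$ and $(I+\Delta)^{-1}\preceq I-\Delta+2\rho^2I$. The relative entropy is therefore at most

$$\tfrac12\mathbb E\big[\operatorname{tr}\Delta-\langle y,\Delta y\rangle\big]+\rho^2n.$$

For $s\le t$, the entry $\Delta_{st}$ is $\mathcal F_{t-1}$-measurable. Thus $\mathbb E[y_sy_t\Delta_{st}]$ vanishes for $s<t$ and equals $\mathbb E\Delta_{tt}$ for $s=t$. The first term is zero, and Pinsker's inequality concludes. ∎

**Lemma 4.2.** *If $g$ is standard Gaussian and $F$ is a vector-valued polynomial, then*

$$\mathbb E\,\big|\mathbb E_tF(g)-\mathbb EF(g)\big|^2\le\sum_{s\le t}\mathbb E\,\big|\mathbb E_s[DF(g)M_s]\big|^2.$$

*Proof.* Given $\mathcal F_{s-1}$, the variable $\mathbb E_sF(g)$ is a polynomial in $y_s$ with derivative $\mathbb E_s[DF(g)M_s]$. Apply the one-dimensional Gaussian Poincaré inequality and sum over the orthogonal martingale increments. ∎

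### 4.2. Assumptions and main theorems

**Theorem 4.3.** *Fix $\kappa>1$ and $A>0$. For large $d$, the following hold on $\mathcal U_\kappa$, with constants depending only on $\kappa$ and $A$.*

1. *Suppose that $m+n\le d^A$, and that either $m\ge1$ or $n\ge Cd\log d$. The best accuracy of an $(m,n)$-algorithm is of order $(m+n/d)^{-1/2}$.*
2. *For $d^{-A}\le\varepsilon\le1$, the least $n$ for which some $(0,n)$-algorithm has accuracy $\varepsilon$ satisfies*
$$n\asymp d\log d+\frac d{\varepsilon^2}.$$
*This order is attained by an RWM average taken after a burn-in.*

The first lower bound is local. For $U_0\in\mathcal U_\kappa$, put

$$\mathcal U(U_0,\eta)=\big\{U\in C^2(\mathbb R^d):\ \nabla U(0)=0,\quad\|\nabla^2U-\nabla^2U_0\|\le\eta\text{ everywhere}\big\}.$$

**Theorem 4.4.** *Fix $\kappa>1$ and $0<\eta\le\kappa^{-1/2}/2$. Let $d$ be large and let $U_0\in\mathcal U_\kappa$ be even. Suppose that $B=1+m+n/d\le\exp(d^{1/6})$. Then no $(m,n)$-algorithm has accuracy*

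$$c\,\Big(\frac{\log d}{\log(dB)}\Big)^{8}\frac1{\sqrt B}$$

*on $\mathcal U(U_0,\eta)$. The constant $c$ and the threshold on $d$ depend only on $\kappa$ and $\eta$.*

In particular, the bound applies around every centred Gaussian and every symmetric product target in $\mathcal U_\kappa$, even when $U_0$ is known.

**Theorem 4.5.** *Fix $\kappa>1$ and $0<\delta<1/2$. There is $c>0$ such that, for large $d$ and $n\le cd\log d$, no $(0,n)$-algorithm has accuracy $d^{1/2-\delta}$ on $\mathcal U_\kappa$.*

For comparison, the output $0$ has accuracy $\kappa^{1/4}\sqrt d$. Since $x_1$ has bounded variance, Theorem 4.5 also shows that sampling the first marginal to within $1/5$ in total variation requires order $d\log d$ evaluations.

**Corollary 4.6.** *Fix $\kappa>1$. Consider a procedure that uses at most $b$ evaluations, $1\le b\le d$, and performs one step of a $\pi_U$-reversible chain for every $U\in\mathcal U_\kappa$. The integrated autocorrelation time $\tau_U$ of $x_1$ satisfies $\sup_U\tau_U\gtrsim d/b$.*

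**Remark 4.7.** *The proofs are unchanged if a query may also return one directional derivative instead of a value. A full gradient then counts as $d$ queries.*

### 4.3. Proof of Theorem 4.4

We add to $U_0$ a random field whose variance depends slightly on $x_1$, through a correlation $\rho$ between two random tensors. The field contributes order $d$ to the free energy, so a correlation $\rho$ moves the mean of $x_1$ by order $\rho\sqrt d$. Detecting it takes order $\rho^{-2}$ evaluations.

All estimates below are uniform in $U_0$, $m$ and $n$.

**(1) The random potential.** Set

$$p=\Big\lceil24+\frac{8\log B}{\log d}\Big\rceil,\qquad r^2=\frac dp,\qquad\theta=\frac{c_0}{p^{4}},\qquad\rho_*=\frac{c_1}{\sqrt{dB}},$$

where $c_0,c_1\in(0,1/2)$ are small constants. For large $d$ we have $p\le d^{1/5}$. With $w=w(x)$, define

$$\Phi(x)=\theta\sqrt d\,\big(w^{\otimes p},\,w_1w^{\otimes p}\big)\in(\mathbb R^d)^{\otimes p}\times(\mathbb R^d)^{\otimes p}.$$

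This space has dimension $2d^p\ge n$. Let $S$ exchange its two factors. For $\rho\in\{0,\rho_*\}$, take

$$g=(J,J')\sim\mathrm N(0,I+\rho S),\qquad U(x)=U_0(x)+\langle g,\Phi(x)\rangle.$$

An evaluation of $U$ is one linear measurement of $g$. Writing $w'=w(x')$, the covariance of the field is

$$K_\rho(x,x')=\theta^2d\,\langle w,w'\rangle^p\big(1+w_1w_1'+\rho(w_1+w_1')\big).$$

Each of $J$ and $J'$ is a standard Gaussian tensor. Let $\|J\|_*$ be the supremum of $\langle J,u_1\otimes\dots\otimes u_p\rangle$ over unit vectors. A $1/(2p)$-net of the sphere can be chosen with at most $(5p)^d$ points. Restricting the $u_i$ to this net reduces the supremum by at most a factor $2$. Hence

$$\mathbb P\big(\|J\|_*>3p\sqrt d\big)\le(5p)^{pd}e^{-9p^2d/8}\le e^{-d}.$$

If $\|J\|_*$ and $\|J'\|_*$ are at most $3p\sqrt d$, the first two derivatives of the field with respect to $w$ are $O(\theta dp^3)$. By (4.1), $\|\nabla^2U-\nabla^2U_0\|\lesssim\theta p^4=c_0$. Also $\nabla U(0)=0$. For small $c_0$, therefore,

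$$\mathbb P\big(U\in\mathcal U(U_0,\eta)\big)\ge1-2e^{-d}. \tag{4.2}$$

**(2) The averaged target.** Let $Z=\int e^{-U}$ and $z=\mathbb EZ$. Let $\nu_\rho$ be the probability measure with density

$$z^{-1}\,\mathbb Ee^{-U(x)}=z^{-1}\exp\big(-U_0(x)+\tfrac12K_\rho(x,x)\big).$$

By (4.1), the Hessian of $x\mapsto K_0(x,x)$ is $O(\theta^2p^3)$. For small $c_0$, the measure $\nu_0$ is thus even, and its potential has Hessian between $cI$ and $CI$. This has three standard consequences:

- every odd $L$-Lipschitz function $\varphi$ satisfies $\nu_0(e^\varphi)\le e^{CL^2}$;
- $\nu_0(x_i^2)\asymp1$ for every $i$, by the Poincaré and Cramér–Rao inequalities;
- $\operatorname{Var}_{\nu_0}|x|^2\lesssim d$, so $|x|^2/d\in[c,C]$ with probability $1-O(1/d)$.

Put $a=\rho\theta^2\sqrt d\in[0,1]$ and $f(x)=\sqrt d\,|w|^{2p}w_1$. Then $f$ is odd and

$$\frac{d\nu_\rho}{d\nu_0}=\frac{e^{af}}{\nu_0(\cosh af)}.$$

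With $s=|x|^2/d$, we have

$$f(x)=x_1\Big(1+\frac1{ps}\Big)^{-p}\Big(s+\frac1p\Big)^{-1/2}.$$

Since $s^{-1/2}\le1+1/s\le(1+1/(ps))^p\le e^{1/s}$, the factor multiplying $x_1$ lies between $e^{-1/s}(1+s)^{-1/2}$ and $1$. It follows that $d\nu_\rho/d\nu_0\le e^{|x_1|}$ and $x_1f\ge0$. The three facts above, with $\nu_0(x_1^4)\lesssim1$, also give $\nu_0(x_1f)\gtrsim1$. Consequently

$$\nu_\rho(x_1)=\frac{\nu_0(x_1\sinh af)}{\nu_0(\cosh af)}\ge\frac{a\,\nu_0(x_1f)}{\nu_0(\cosh x_1)}\gtrsim a, \tag{4.3}$$

and

$$\mathrm{KL}(\nu_0\,\|\,\nu_\rho)=\log\nu_0(\cosh af)\le\log\nu_0(e^{ax_1})\lesssim a^2. \tag{4.4}$$

**(3) Concentration around the averaged target.** Let $q=\langle w(x),w(x')\rangle$. For fixed $x'$, this is an odd $\sqrt{p/d}$-Lipschitz function of $x$. Its sub-Gaussian bound gives

$$\nu_0^{\otimes2}\big(e^{cdq^2/p}\big)\le2,\qquad\nu_0^{\otimes2}(q^{4p})\le(Cp^2/d)^{2p}\le d^{-p}.$$

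Moreover $|K_\rho|\le4\theta^2d|q|^p\le4\theta^2dq^2$. Put $\Gamma=|K_\rho|e^{|K_\rho|}$. For small $c_0$, the Cauchy–Schwarz inequality and the choice of $p$ yield

$$\nu_0^{\otimes2}(\Gamma^2)\lesssim d^{\,2-p/2}\le d^{-10}B^{-4}.$$

A second application, using $d\nu_\rho/d\nu_0\le e^{|x_1|}$, gives

$$\nu_\rho^{\otimes2}\big((1+|x_1x_1'|)\,\Gamma\big)\lesssim d^{-5}B^{-2}. \tag{4.5}$$

For $\varphi=1$ or $\varphi=x_1$,

$$\operatorname{Var}\Big(\frac1z\int\varphi\,e^{-U}\Big)=\nu_\rho^{\otimes2}\big(\varphi(x)\varphi(x')(e^{K_\rho}-1)\big)\lesssim d^{-5}B^{-2}.$$

By Chebyshev's inequality, with probability $1-o(1)$,

$$|Z/z-1|\le\frac1{d^{2}B},\qquad|\pi_U(x_1)-\nu_\rho(x_1)|\lesssim\frac1{d^{2}B}. \tag{4.6}$$

**(4) The free samples.** Let $\mathbf P_\rho$ be the joint law of $g$ and of the samples $\xi_1,\dots,\xi_m$, which are independent with law $\pi_U$ given $g$. Define a second law $\mathbf Q_\rho$ by drawing the $\xi_j$ independently from $\nu_\rho$, and then drawing

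$$g\sim\mathrm N\Big(-(I+\rho S)\sum_j\Phi(\xi_j),\ I+\rho S\Big).$$

Comparing densities gives

$$\frac{d\mathbf Q_\rho}{d\mathbf P_\rho}=(Z/z)^me^{-R},\qquad R=\sum_{i<j}K_\rho(\xi_i,\xi_j).$$

Since $m\le B$, the first factor tends to $1$ in $\mathbf P_\rho$-probability by (4.6). For $i\ne j$,

$$\mathbb E_{\mathbf P_\rho}\big[(Z/z)^2|K_\rho(\xi_i,\xi_j)|\big]=\nu_\rho^{\otimes2}\big(|K_\rho|e^{K_\rho}\big).$$

Summing and using (4.5) gives $\mathbb E_{\mathbf P_\rho}[(Z/z)^2|R|]\lesssim d^{-5}$. Thus $R\to0$ in $\mathbf P_\rho$-probability as well, and

$$\|\mathbf P_\rho-\mathbf Q_\rho\|_{\rm TV}=\mathbb E_{\mathbf P_\rho}\Big(1-\frac{d\mathbf Q_\rho}{d\mathbf P_\rho}\Big)_+=o(1). \tag{4.7}$$

**(5) The two values of $\rho$ cannot be told apart.** We compare the output of an $(m,n)$-algorithm under $\mathbf Q_0$ and $\mathbf Q_{\rho_*}$. Write $a_*=c_1\theta^2/\sqrt B$ for the value of $a$ at $\rho_*$.

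By (4.4) and Pinsker's inequality, changing the law of the samples from $\nu_{\rho_*}^{\otimes m}$ to $\nu_0^{\otimes m}$ costs at most $Ca_*\sqrt m\le Cc_1$ in total variation. Given the samples, Lemma 4.1 bounds the remaining distance by

$$\rho_*\sqrt n+\rho_*\Big|\sum_j\Phi(\xi_j)\Big|.$$

Under $\nu_0^{\otimes m}$, estimate (4.5) gives

$$\mathbb E\,\Big|\sum_j\Phi(\xi_j)\Big|^2\le2\theta^2dm+m^2\,\nu_0^{\otimes2}(|K_0|)\le dB.$$

Since also $n\le dB$, the total distance is $O(c_1)$. Fix $c_1$ so that it is at most $1/4$. By (4.7), the laws of the output under $\mathbf P_0$ and $\mathbf P_{\rho_*}$ are at distance at most $1/4+o(1)$.

Let $\gamma=\nu_{\rho_*}(x_1)$, and recall that $\nu_0(x_1)=0$. By (4.3),

$$\gamma\gtrsim p^{-8}B^{-1/2}\ge d^{-8/5}B^{-1/2},$$

so the error in (4.6) is $o(\gamma)$. Suppose the algorithm had accuracy $\gamma/3$ on $\mathcal U(U_0,\eta)$. By (4.2) and (4.6), the event $\{\widehat I>\gamma/2\}$ would have probability at most $1/4+o(1)$ under $\mathbf P_0$, and at least $3/4-o(1)$ under $\mathbf P_{\rho_*}$. This is a contradiction. The theorem follows because $p\le25\log(dB)/\log d$. ∎

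### 4.4. Proof of Theorem 4.5

We start from a Gaussian target with a random precision matrix. We find a region that carries almost all of its mass but that $cd\log d$ queries do not reach. A force on the first coordinate is then hidden in that region. In this section, the constants in expressions $C^k$ are universal.

**(1) The random matrix.** Let $g$ be standard Gaussian in the space of symmetric $d\times d$ matrices. Put $W=\sigma g$ with $\sigma^2=2/d$, and $\Lambda=1+\|W\|$. We use two published facts:

- $\mathbb P(\|W\|>2+s)\le2e^{-ds^2/4}$ for $s>0$ [DS01, Theorem II.11]. In particular, $\mathbb E\Lambda^j\le C^j$ for $j\le d$.
- For large $d$, with probability at least $1-1/d$, the empirical distribution function of the eigenvalues is uniformly within $d^{-1/2}$ of that of the semicircle law $\mathrm{sc}$ on $[-2,2]$. This is a weak form of [EYY12, Theorem 2.2].

Let $\mathcal G$ be the event that the second estimate holds and $\|W\|\le3$. Then $\mathbb P(\mathcal G^c)\le2/d$. On $\mathcal G$, integration by parts gives

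$$\big|d^{-1}\operatorname{tr}\varphi(W)-\mathrm{sc}(\varphi)\big|\le6d^{-1/2}\sup_{[-3,3]}|\varphi'|. \tag{4.8}$$

The Chebyshev polynomials $P_0=1$, $P_1(s)=s$, $P_{j+1}=sP_j-P_{j-1}$ are orthonormal for $\mathrm{sc}$. They satisfy $|P_j(s)|\le(1+|s|)^j$ and have generating function

$$\sum_j\zeta^jP_j(s)=(1+\zeta^2-\zeta s)^{-1}.$$

Comparing coefficients in the resolvent identity gives

$$P_j(W)-P_j(W')=\sum_{i+l=j-1}P_i(W)\,(W-W')\,P_l(W'). \tag{4.9}$$

Let $1\le k\le\log d$. By orthogonal invariance, $\mathbb EP_j(W)=\mu_jI$ for a scalar $\mu_j$. Using (4.8) on $\mathcal G$ and Cauchy–Schwarz on $\mathcal G^c$, we obtain

$$|\mu_j|\le C^k/\sqrt d,\qquad1\le j\le k. \tag{4.10}$$

**(2) Each degree costs order $d$ measurements.**

**Proposition 4.8.** *Make $n\le kd$ adaptive linear measurements of $W$, and put $\beta=16(n+k)/d$. Then*

$$\mathbb E\,\big\|\mathbb E_nP_k(W)\big\|\le\big(\beta^k/k!\big)^{1/2}+C^k/\sqrt d.$$

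*Proof.* Write $P_j$ for $P_j(W)$. We first show that

$$\mathbb E\,|\mathbb E_nP_j|^4\le C^k,\qquad1\le j\le k. \tag{4.11}$$

Let $y'$ be a fresh standard Gaussian vector in $\mathbb R^n$, and put $W'=W+\sigma\sum_t(y_t'-y_t)M_t$. Given $\mathcal F_n$, the matrix $W'$ has the unconditional law of $W$. Hence (4.9) gives

$$|\mathbb E_nP_j-\mu_jI|\le k\,\mathbb E_n\big[(\Lambda+\|W'\|)^k\,\sigma|y-y'|\big].$$

Since $\sigma^2n\le2k$, Jensen's and Hölder's inequalities bound the $L^4$ norm of the right side by $C^k$. Together with (4.10), this proves (4.11).

Next, for $1\le i,l\le k$, consider the linear map $\mathcal T:M\mapsto\mathbb E_n[P_iMP_l]$ on $d\times d$ matrices. Its Hilbert–Schmidt norm is the Euclidean norm of

$$\mathbb E_n[P_i\otimes P_l]=\mathbb E_nP_i\otimes\mathbb E_nP_l+\operatorname{Cov}(P_i,P_l\mid\mathcal F_n).$$

View the covariance as a $d^2\times d^2$ matrix. By (4.9), the conditional Gaussian Poincaré inequality and Cauchy–Schwarz, its operator norm is at most $\sigma^2k^2\,\mathbb E_n\Lambda^{2k}$. Its Euclidean norm is at most $d$ times larger, hence at most $2k^2\,\mathbb E_n\Lambda^{2k}$. With (4.11), we get $\mathbb E\|\mathcal T\|_{\rm HS}^2\le C^k$.

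The $M_t$ are predictable and orthonormal, so Jensen's and Bessel's inequalities give

$$\sum_{t\le n}\mathbb E\,\big|\mathbb E_t[P_iM_tP_l]\big|^2\le\mathbb E\sum_{t\le n}|\mathcal TM_t|^2\le C^k. \tag{4.12}$$

Now set $N_j(t)=\mathbb E_tP_j-\mu_jI$ and $v_j(t)=\mathbb E|N_j(t)|^2$. For $2\le j\le k$, identity (4.9) shows that the derivative of $P_j$ in the direction $M_t$ has conditional mean

$$M_tN_{j-1}(t)+N_{j-1}(t)M_t+2\mu_{j-1}M_t+\sum_{\substack{i+l=j-1\\ i,l\ge1}}\mathbb E_t[P_iM_tP_l].$$

The first two terms together have norm at most $2|N_{j-1}(t)|$. By (4.10) and (4.12), the mean squared norm of the rest, summed over $t\le n$, is at most $C^k$. Lemma 4.2, with the factor $\sigma^2$ coming from $W=\sigma g$, gives

$$v_j(t)\le\frac{16}d\sum_{s=1}^tv_{j-1}(s)+\frac{C^k}d.$$

Since $v_1(t)=2t/d$, this also holds for $j=1$ with the convention $v_0\equiv1$.

The $j$-fold iterated sum of the constant $1$ up to $n$ equals $\binom{n+j-1}{j}\le(n+k)^j/j!$. Therefore

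$$v_k(n)\le\frac{\beta^k}{k!}+\frac{C^k}d\,e^\beta.$$

As $\beta\le32k$, the proposition follows from (4.10). ∎

**(3) A typical region.** Put $\eta=1-\kappa^{-1/2}$, $\theta=\eta/8$ and

$$H=(1+\theta^2)I-\theta W.$$

On $\mathcal G$ we have $\|H-I\|\le\eta/2$. Choose $k=\lfloor c_2\log d\rfloor$, with $c_2\in(0,1)$ so small that

$$(C/\theta)^k\le d^{\delta/3} \tag{4.13}$$

for each of the universal constants $C$ of this section. Take $r=\sqrt d$ in the definition of $w$, and set

$$G(x)=\theta^{-k}\big\langle w(x),P_k(W)\,w(x)\big\rangle.$$

Fix $W\in\mathcal G$ and let $X\sim\pi_0=\mathrm N(0,H^{-1})$. Orthonormality and the generating function give

$$\int\frac{P_j(s)}{1+\theta^2-\theta s}\,\mathrm{sc}(ds)=\theta^j.$$

By (4.8), for $j\in\{0,k\}$ the variable $\langle X,P_j(W)X\rangle/d$ has mean $\theta^j+O(C^k/\sqrt d)$. Its variance is $2|H^{-1}P_j(W)|^2/d^2\le C^k/d$. By (4.13), with probability $1-o(1)$ we have $|X|^2\le2d$ and $\langle X,P_k(W)X\rangle\ge\frac34\theta^kd$. Thus, uniformly on $\mathcal G$,

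$$\pi_0\big(|x|^2\le2d,\ G(x)\ge\tfrac14\big)=1-o(1). \tag{4.14}$$

**(4) The queries miss this region.** Let $n\le\theta^4kd/50$. Run a $(0,n)$-algorithm with the answers $\langle x,Hx\rangle/2$, and call its queries $x^1,\dots,x^n$. Each answer is one linear measurement of $W$, and $x^t$ is $\mathcal F_{t-1}$-measurable. We claim that

$$\mathbb P\Big(\max_{t\le n}G(x^t)>\tfrac1{10}\Big)=o(1). \tag{4.15}$$

Let $\bar P$ be $P_k$ composed with the projection of $\mathbb R$ onto $[-3,3]$. It is Lipschitz with constant $L=k4^k$, and so is $W\mapsto\bar P(W)$ for the Euclidean norm on symmetric matrices. We have $\bar P(W)=P_k(W)$ on $\mathcal G$, and $\mathbb E\|\bar P(W)-P_k(W)\|\le C^k/\sqrt d$.

For large $d$, our choice of $n$ gives $\beta^k/k!\le(e\beta/k)^k\le\theta^{4k}$. Doob's inequality and Proposition 4.8 yield

$$\mathbb P\Big(\max_{0\le t\le n}\|\mathbb E_t\bar P(W)\|>\frac{\theta^k}{20}\Big)\le20\,\theta^k+\frac{(C/\theta)^k}{\sqrt d}=o(1).$$

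Given $\mathcal F_{t-1}$, the variable $\langle w(x^t),\bar P(W)w(x^t)\rangle$ is a $\sigma L$-Lipschitz function of a standard Gaussian vector. It exceeds its conditional mean by $\theta^k/20$ with probability at most

$$\exp\Big(-\frac{\theta^{2k}d}{1600L^2}\Big)\le\exp(-cd^{2/3}).$$

A union bound over $t\le n$ proves (4.15).

**(5) Hiding a force in the region.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/10]$ and equals $1$ on $[1/5,\infty)$. Put $\lambda=100\,d^{1/2-\delta}$ and

$$f(x)=\sqrt d\,w_1(x)\,\chi(G(x)),\qquad U_\pm(x)=\tfrac12\langle x,Hx\rangle\mp\lambda f(x).$$

Let $W\in\mathcal G$. As a function of $w$, the first two derivatives of $f$ are $O(\sqrt d\,(4/\theta)^{2k})$. By (4.1) and (4.13), $\|\lambda\nabla^2f\|\lesssim d^{-\delta/3}$. Also, $f$ vanishes near the origin. Hence $U_\pm\in\mathcal U_\kappa$ for large $d$.

The function $f$ is odd, $x_1f\ge0$ and $|f|\le|x_1|$. Let $\psi(u)=\log\pi_0(e^{uf})$, which is convex with $\psi(0)=0$. Then

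$$\pi_{U_+}(x_1)=\frac{\pi_0(x_1\sinh\lambda f)}{\pi_0(\cosh\lambda f)}\ge\frac{\pi_0(f\sinh\lambda f)}{\pi_0(\cosh\lambda f)}=\psi'(\lambda)\ge\frac{\psi(\lambda)}\lambda.$$

To bound $\psi(\lambda)$, put $h=\lambda/10$ and $Y=X+he_1$. Note that $h\to\infty$ and $h=o(\sqrt d)$. By (4.13),

$$|G(Y)-G(X)|\le2(4/\theta)^kh/\sqrt d=o(1).$$

By (4.14), with probability $1-o(1)$ we have $G(Y)\ge1/5$, $|Y|^2\le3d$ and $Y_1\ge0.9h$. On this event $f(Y)\ge0.45h$. In all cases $f(Y)\ge-|X_1|$, so $\mathbb Ef(Y)\ge h/3$ for large $d$.

The law of $Y$ has relative entropy $h^2H_{11}/2\le h^2$ with respect to $\pi_0$. The Gibbs variational inequality gives $\psi(\lambda)\ge\lambda h/3-h^2\ge\lambda^2/50$. Using the symmetry $x\mapsto-x$, we conclude that

$$\pi_{U_+}(x_1)=-\pi_{U_-}(x_1)\ge2d^{1/2-\delta}.$$

**(6) Conclusion.** Run the algorithm on $U_+$ and on $U_-$ with the same seed. Outside the event in (4.15), induction on $t$ shows that both runs coincide with the run of step (4), so they return the same number. For $W\in\mathcal G$, that number cannot be within $d^{1/2-\delta}$ of both means.

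The two success probabilities, averaged over $W\in\mathcal G$, therefore sum to at most $1+o(1)$. Accuracy $d^{1/2-\delta}$ would make this sum at least $3/2$. Since $\theta^4kd/50\gtrsim d\log d$, the theorem follows. ∎

### 4.5. Proofs of Theorem 4.3 and Corollary 4.6

**Upper bounds.** There are three cases:

- If $m\ge\max(1,n/d)$, average the first coordinates of the samples.
- If $1\le m<n/d$, start RWM at the first sample and use (2.1).
- If $m=0$ and $n\ge Cd\log d$, discard the first half of an RWM run. By (2.2), the rest agrees with a stationary run with probability at least $19/20$, and (2.1) applies.

In each case Chebyshev's inequality gives accuracy $C(m+n/d)^{-1/2}$. This proves both upper bounds.

**Lower bounds.** Apply Theorem 4.4 with $U_0=|x|^2/2$ and $\eta=\min(1-\kappa^{-1/2},\kappa^{-1/2}/2)$, so that $\mathcal U(U_0,\eta)\subset\mathcal U_\kappa$. For polynomial budgets its logarithmic factor is bounded below, which proves part (1).

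In part (2), the least budget satisfies $n\gtrsim d\log d$ by Theorem 4.5. It also satisfies $n\le d^{2A+2}$ by the upper bound. Theorem 4.4 then gives $\varepsilon\gtrsim\sqrt{d/n}$. ∎

**Proof of the corollary.** Let $\varsigma$ be the normalized spectral measure of $x_1-\pi_U(x_1)$, so that $\tau_U=\int\frac{1+u}{1-u}\,\varsigma(du)$. We may assume that $\sup_U\tau_U$ is finite. The stationary average of $N$ steps has variance

$$\frac{\operatorname{Var}_{\pi_U}(x_1)}N\int\Big(\frac{1+u}{1-u}-\frac{2u(1-u^N)}{N(1-u)^2}\Big)\varsigma(du)\le\frac{\sqrt\kappa}N\Big(\tau_U+\frac1N\Big).$$

For $N=d^2$, this average is a $(1,bd^2)$-algorithm. Chebyshev's inequality and Theorem 4.3(1) give $\sup_U\tau_U+d^{-2}\gtrsim d/b$. Since $d/b\ge1$, the term $d^{-2}$ can be dropped. ∎
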